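# Optimal Materialization for Variable Elimination in Truly Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a Bayesian network becomes cheaper when some factors of variable elimination are stored in advance. Aslay, Ciaperoni, Gionis and Mathioudakis select the best $k$ factors for a query workload in $O(nhk^2)$ time, where the elimination tree has $n$ nodes and height $h$. A classical argument of Tamir lowers this to $O(nhk)$, which is still cubic in the worst case. We give a deterministic exact algorithm with running time $O(nhk^{1-\delta})$, for an absolute constant $\delta>0$ and arbitrary real costs and probabilities. The method extends to space budgets. It also solves $k$-median on undirected trees in expected time $O(n^2k^{1-\delta})$, improving Tamir's $O(n^2k)$ bound from 1996.

## I. Introduction

A Bayesian network is usually learned once and queried many times. When queries are answered by variable elimination, many of them recompute the same intermediate factors. Aslay et al. [1] asked which $k$ factors should be materialized to save the most work in expectation. Their main result is an exact dynamic program with running time $O(nhk^2)$.

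One factor $k$ can be removed by known means. The problem is a form of $k$-median on a directed tree, and Tamir's analysis of such dynamic programs [2] gives $O(nhk)$. To our knowledge, no polynomial improvement of this bound is known for general $k$. The difficulty is that the table itself can have $\Theta(nhk)$ entries, so faster evaluation of individual entries does not suffice.

Our algorithm leaves most of the table uncomputed. We cut the tree into small blocks. Inside a block, a solution is summarized by its first selected node on the block's main path and by the budget spent above that node. The benefit above the node does not depend on the total budget, and the benefit below it does not depend on the selected ancestors. Crossing a block is therefore a $(\max,+)$ matrix product with a small inner dimension, together with some convolutions. The inner dimension is quadratic in the block size, so we need a product algorithm that saves more than its square root. We obtain one from a recent construction of Alman and Vassilevska Williams [3].

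We make the following contributions:

- A deterministic algorithm that finds an optimal materialization in $O(nhk^{1-\delta})$ time, and hence in $O(n^{3-\delta})$ time on every instance. (Section IV)
- An algorithm for a space budget $K$ that improves the bound $O(nhK^2)$ of [1] to $O(nhK^{2-\delta})$. (Section V-A)
- A Las Vegas algorithm for $k$-median on undirected trees with expected running time $O(n^2k^{1-\delta})$. (Section V-B)

The constant $\delta$ given by our proof is extremely small. The results concern the exponent of the problem, and we claim no practical speed-up.

## II. Related work

Workload-aware materialization was introduced for variable elimination in [1] and later studied for junction trees [4]. Dynamic programs of the same shape had appeared for placing caches and proxies in rooted trees [5], [6]. On undirected trees, Tamir [2] solves $k$-median in $O(n^2k)$ time. Near-linear algorithms are known for constant $k$: Chrobak, Larmore and Rytter [7] treat directed trees with $k\le3$, and Benkoczi and Bhattacharya [8] obtain $O(n\log^{k+2}n)$ on undirected trees. Our results address large $k$, where those bounds do not help.

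Alman and Vassilevska Williams [3] gave truly subcubic $(\max,+)$ products and truly subquadratic $(\max,+)$ convolution. Chan et al. [9] derandomized the real-valued case. By known reductions [10], fast convolution speeds up tree problems that have one budget-indexed sequence per node. It does not by itself help here. On a long path with one leaf attached to each node, every convolution has an operand of constant length, yet the table has $\Theta(nhk)$ entries.

Our algebraic tools are adapted from this literature. Lemma 2 is the construction of [3], based on an identity of Schönhage [11], with parameters chosen for very thin matrices. Lemma 3 uses Fredman's trick [12] and Matoušek's bucketing [13], following the reductions from real-valued problems to counting by Chan, Vassilevska Williams and Xu [14]. Williams [15] earlier computed $(\max,+)$ products in near-quadratic time for subpolynomial inner dimension. Lemma 4 is the reduction of Bremner et al. [16]. We prove all three in the form we need.

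## III. Setting and problem statement

**Elimination tree.** We use the model of [1]. A Bayesian network and an elimination order determine a rooted tree $T$ with $n$ nodes and height $h\ge1$. Each node stands for a factor. Let $T_u$ be the subtree rooted at $u$, let $n_u=|T_u|$, and let $X_u$ be the set of variables associated with the nodes of $T_u$. Computing $u$ from its children costs $c(u)\ge0$, and computing it from scratch costs $b(u)=\sum_{x\in T_u}c(x)$.

A query $q$, drawn from the workload, sums out a set $Z_q$ of variables. As in [1], the probabilities $p(u)=\Pr[X_u\subseteq Z_q]$ are given.

**Definition 1 (Benefit).** A node $u$ of a set $R$ is *useful* for $q$ if $X_u\subseteq Z_q$ and no proper ancestor of $u$ in $R$ has this property. The *benefit* $B(R)$ is the expected sum of $b(u)$ over the useful nodes.

**Problem 1.** Given $T$, $c$, $p$, a set of *eligible* nodes and an integer $1\le k\le n$, find a set $R$ of at most $k$ eligible nodes that maximizes $B(R)$.

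In [1] the eligible nodes are the internal ones. Let $a_R(x)$ be the first node of $R$ on the path from $x$ to the root, with $x$ included. If there is none, let $a_R(x)=\bot$, and put $p(\bot)=0$.

**Lemma 1.** $B(R)=\sum_{x\in T}c(x)\,p(a_R(x))$.

*Proof.* Fix a query. The useful nodes have disjoint subtrees. A node $x$ lies in one of them exactly when some $v\in R$ on its path to the root has $X_v\subseteq Z_q$. The sets $X_v$ grow along this path, so this happens exactly when $a_R(x)\neq\bot$ and $X_{a_R(x)}\subseteq Z_q$. Now take expectations. ∎

**Binary trees.** We insert ineligible nodes of cost zero so that every node has zero or two children. This preserves the sum in Lemma 1 and changes $n$ by a constant factor. We keep $h$ for the original height. Let $A_u$ consist of $\bot$ and the eligible proper ancestors of $u$, so that $|A_u|\le h+1$.

**Operations.** We use a RAM with $O(\log n)$-bit words and unit-cost arithmetic and comparisons on reals. Sequences are indexed from $0$, and missing entries are $-\infty$. Write
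$$(f\oplus g)(z)=\max_{m}\{f(z-m)+g(m)\},\qquad (P\star Q)[i,j]=\max_e\{P[i,e]+Q[e,j]\}.$$
A *witness* is an index attaining the maximum.

Algorithms for these operations may assume finite entries. If all finite entries have absolute value at most $U$, replace $-\infty$ by $-4U-1$ and read outputs below $-2U$ as $-\infty$. In particular, matrices can be padded freely.

## IV. Algorithms

Section IV-A develops the product and convolution routines. Section IV-B describes the recurrence and its decomposition into blocks. Section IV-C gives the algorithm and its analysis.

### A. Thin products

Theorem 3 of [3] preprocesses a thin integer product in time $O(N^2/D^\gamma)$, for some $\gamma>0$ that depends on the desired query time. We use a version with a fixed saving and an arbitrarily small query exponent. Its proof is in the Appendix.

**Lemma 2.** For every $\varepsilon>0$ there is $\alpha_0\ge2$ with the following property. Let $D\ge4$ be a power of $4$ and let $N\ge D^{\alpha_0}$. Matrices $X\in\{0,1\}^{N\times D}$ and $Y\in\{0,1\}^{D\times N}$ can be preprocessed deterministically in $O(N^2/D)$ time, so that any entry of $XY$ can then be computed in $O(D^\varepsilon)$ time.

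The next lemma removes almost all dependence on the inner dimension from a very thin $(\max,+)$ product.

**Lemma 3 (Thin product).** For every $\varepsilon>0$ there is $\alpha\ge3$ with the following property. If $P$ is $N_1\times E$ and $Q$ is $E\times N_2$, with $E\ge2$ and $N_1,N_2\ge E^\alpha$, then $P\star Q$ and its witnesses can be computed deterministically in $O(N_1N_2E^\varepsilon)$ time.

*Proof.* Take $\alpha_0$ from Lemma 2 for $\varepsilon/9$, and let $\alpha=16\alpha_0$. By padding and cutting the output into squares, we may assume that $E$ is a power of two and that $N_1=N_2=N\ge D^{\alpha_0}$, where $D=E^8$.

At a position $(i,j)$, say that $e$ *beats* $e'$ if the pair $(P[i,e]+Q[e,j],\,e)$ is lexicographically larger than the corresponding pair for $e'$. The *rank* of $e$ is the number of indices that beat it. We want the index of rank zero.

*Comparisons as inner products.* Fix an ordered pair $e\ne e'$. Give row $i$ the key $P[i,e]-P[i,e']$ and column $j$ the key $Q[e',j]-Q[e,j]$. Sort all rows and columns together. Among equal keys, put the columns first if $e>e'$ and last otherwise. Then $e$ beats $e'$ at $(i,j)$ exactly when row $i$ comes after column $j$. Cut the list into $E^3$ consecutive buckets of size $O(N/E^3)$.

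Call $(i,j)$ *exceptional* if row $i$ and column $j$ share a bucket in some list. Counted with multiplicity, there are $O(E^2\cdot E^3\cdot(N/E^3)^2)=O(N^2/E)$ such positions. We list them and solve them directly. This step and the sorting take $O(N^2)$ time.

At every other position, the indicator that $e$ beats $e'$ equals
$$I_{e,e'}(i,j)=\sum_{z=1}^{E^3}[\,i\text{ is in bucket }z\,]\,[\,j\text{ is in a bucket before }z\,].$$
This is an inner product of a $0/1$ vector that depends on $i$ and a $0/1$ vector that depends on $j$. Put $I_{e,e}=0$.

For each index $r$ and each dyadic interval $\Gamma$ of indices, define
$$C_{r,\Gamma}=\sum_{e\in\Gamma}I_{e,r},\qquad S_{r,\Gamma}=\sum_{e\in\Gamma}\sum_{e'}I_{e,r}\,I_{e',e}.$$
At a nonexceptional position, $C_{r,\Gamma}$ counts the indices in $\Gamma$ that beat $r$, and $S_{r,\Gamma}$ is the sum of their ranks.

Products of inner products correspond to tensor products of vectors, and sums correspond to concatenation. Each of these $O(E^2)$ matrices is therefore a product of $0/1$ matrices with inner dimension at most $E^2\cdot E^6=D$. We build the factors and preprocess them by Lemma 2, in total time $O(E^2(ND+N^2/D))=O(N^2)$.

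*Finding the maximum.* Fix a nonexceptional position and start with any index $r$. Its rank $\rho$ is the value of $C_{r,\Gamma}$ for the full interval. If $\rho=0$, we are done. Otherwise the indices that beat $r$ have ranks $0,\dots,\rho-1$, with average $(\rho-1)/2$.

Repeatedly replace $\Gamma$ by a half in which $C_{r,\Gamma}$ is positive and $S_{r,\Gamma}/C_{r,\Gamma}$ is no larger than before. Such a half exists by averaging. We end at a single index of rank at most $(\rho-1)/2$, which becomes the new $r$.

Thus $O(\log^2E)$ queries find the index of rank zero. They take $O(E^{8\varepsilon/9}\log^2E)=O(E^\varepsilon)$ time. ∎

For the rest of the paper, $\alpha$ is the constant of Lemma 3 for $\varepsilon=1/6$, and
$$\beta=\frac1{3\alpha},\qquad \delta=\frac{\beta}{12\alpha}.$$

**Lemma 4 (Convolution).** Two sequences of lengths $x\ge y\ge1$ can be convolved deterministically, with witnesses, in $O(xy^{1-\beta})$ time.

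*Proof.* By cutting the longer sequence into pieces, it suffices to convolve two sequences $f,g$ of length $y$ in $O(y^{2-\beta})$ time. Let $r=\lceil\sqrt y\rceil$ and $E=\lfloor r^{1/\alpha}\rfloor$. If $E<2$, then $y$ is bounded. Otherwise, for $0\le i<2r$ and $0\le j<r$, we have
$$(f\oplus g)(ir+j)=\max_{-r<e<y}\{f(ir-e)+g(e+j)\}.$$
Split the range of $e$ into $O(y/E)$ intervals of length at most $E$, and apply Lemma 3 to each. The total time is $O(y^2E^{-5/6})=O(y^{2-\beta})$. ∎

### B. Dynamic programming on blocks

**The recurrence.** We start from the recurrence of [1], written in terms of Lemma 1. For $v\in A_u$, let $F_u^v(\kappa)$ be the largest value of
$$\sum_{x\in T_u}c(x)\,p(a_{R\cup\{v\}}(x))$$
over sets $R\subseteq T_u$ of exactly $\kappa$ eligible nodes. Let $G_u(\kappa)$ be the same maximum restricted to sets that contain $u$. This quantity does not depend on $v$, and it is $-\infty$ if $u$ is ineligible.

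We truncate all sequences after index $k$, so $F_u^v$ has length at most $\min(k,n_u)+1$. If $u$ has children $u'$ and $u''$, put
$$J_u^v=c(u)p(v)+F_{u'}^v\oplus F_{u''}^v, \tag{1}$$
where the scalar is added to every entry. For a leaf, $J_u^v$ has the single entry $c(u)p(v)$. Distinguishing whether $u$ is selected gives
$$G_u(\kappa)=J_u^u(\kappa-1)\ \text{ for eligible }u,\qquad F_u^v=\max\{G_u,J_u^v\}. \tag{2}$$
The optimal benefit is the largest entry of $F_{\mathrm{root}}^\bot$. We call the family $(F_u^v)_{v\in A_u}$ the *table* of $u$.

**Decomposition.** Let $t=\lfloor k^{1/(12\alpha)}\rfloor$, so that
$$t^3\le t^{3\alpha}\le k^{1/4}. \tag{3}$$
If $t<5$, then $k$ is bounded, and direct evaluation of (1) and (2) takes $O(nh)$ time. We therefore assume $t\ge5$.

For an internal node $u$, let $y(u)$ be the size of its smaller child subtree. We distinguish three kinds of nodes.

- A node is *small* if $n_u\le\sqrt k$.
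- A node is a *junction* if it is not small and either $y(u)>t$, or $u$ is eligible and $h<k^{1/4}$.
- Every other node is a *chain node*. Its *weight* is $1+y(u)\le t+1$.

The smaller child of a chain node is small. Hence the chain nodes form disjoint maximal downward paths, which we call *chains*. We cut each chain into *blocks*, closing a block as soon as its weight exceeds $t$. Every block has weight at most $2t+1$.

**Lemma 5 (Decomposition).** There are $O(n/t)$ junctions and blocks. Moreover,
$$\sum_{u\text{ junction}}y(u)^{1-\beta}=O(nt^{-\beta}).$$

*Proof.* For $z\ge1$, the nodes with $n_u>z$, if there are any, form a rooted tree. It has at most $n/z$ leaves, since their subtrees in $T$ are disjoint. Its branching nodes are the nodes with $y(u)>z$, so there are at most $n/z$ of these. In particular, at most $n/t$ junctions have $y(u)>t$.

Every node lies in the subtrees of at most $h+1$ eligible nodes. Thus at most $(h+1)n/\sqrt k$ eligible nodes are not small. When $h<k^{1/4}$, this number is $O(n/t)$ by (3). This bounds the number of junctions.

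The larger child of the last node of a chain is either a junction or the root of a maximal small subtree with more than $\sqrt k-t-1>t$ nodes. So there are $O(n/t)$ chains. In each chain, all blocks but the last have weight above $t$. The total weight of all chains is at most $n$, so there are $O(n/t)$ blocks.

In the displayed sum, the junctions with $y(u)\le t$ contribute $O((n/t)\,t^{1-\beta})$. Those with $2^it<y(u)\le2^{i+1}t$ contribute $O(n(2^it)^{-\beta})$. Summing over $i\ge0$ gives the claim. ∎

**Crossing a block.** Let $u_1,\dots,u_\ell$ be the nodes of a block, from top to bottom. Let $w_j$ be the smaller child of $u_j$, and let $u_{\ell+1}$ be the larger child of $u_\ell$. For $v\in A_{u_1}$, define
$$W_0^v=(0),\qquad W_j^v=c(u_j)p(v)+W_{j-1}^v\oplus F_{w_j}^v.$$
Each of these sequences has length at most $2t+1$.

**Lemma 6 (Block identity).** For every $v\in A_{u_1}$,
$$F_{u_1}^v=\max\Big\{W_\ell^v\oplus F_{u_{\ell+1}}^v,\ \max_{1\le j\le\ell}W_{j-1}^v\oplus G_{u_j}\Big\}. \tag{4}$$
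Entry $\kappa$ of the second term is $(P\star Q)[v,\kappa]$, where
$$P[v,(j,m)]=W_{j-1}^v(m),\qquad Q[(j,m),\kappa]=G_{u_j}(\kappa-m).$$
The inner dimension of this product is at most $t^3$.

*Proof.* Apply (1) and (2) at $u_j$, and convolve both sides with $W_{j-1}^v$. Convolution is associative and distributes over maxima, so
$$W_{j-1}^v\oplus F_{u_j}^v=\max\{W_{j-1}^v\oplus G_{u_j},\ W_j^v\oplus F_{u_{j+1}}^v\}.$$
Chaining these equalities for $j=1,\dots,\ell$ gives (4). The matrix form follows from the definition of convolution. The number of pairs $(j,m)$ is at most $(2t+1)^2\le t^3$. ∎

### C. The algorithm

We traverse the tree bottom-up and compute tables only for small nodes, junctions and top nodes of blocks. At small nodes we evaluate (1) and (2) directly. At junctions we evaluate them with Lemma 4. Blocks are handled by Algorithm 1.

**Algorithm 1: ProcessBlock$(u_1,\dots,u_\ell)$**

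1. For every $v\in A_{u_1}$, compute $W_0^v,\dots,W_\ell^v$ directly.
2. For every $v\in A_{u_1}$, compute $W_\ell^v\oplus F_{u_{\ell+1}}^v$ by Lemma 4. If no $u_j$ is eligible, return these sequences.
3. For $j=\ell,\dots,1$, evaluate (1) and (2) directly to obtain $G_{u_j}$, and to obtain $F_{u_j}^v$ for the eligible $v\in\{u_1,\dots,u_{j-1}\}$ only.
4. Compute the product $P\star Q$ of Lemma 6 by Lemma 3, and return the table given by (4).

**Theorem 1.** The algorithm finds an optimal solution of Problem 1.

*Proof.* We argue by induction along the traversal. The children of a small node are small. Each child of a junction is a small node, a junction or the top of a block. The same holds for the nodes $w_1,\dots,w_\ell,u_{\ell+1}$ attached to a block. Their tables are therefore available when needed.

At $u_j$, step 3 needs $F_{u_{j+1}}^v$ only for eligible $v\in\{u_1,\dots,u_j\}$. These sequences come from the previous iteration or, for $j=\ell$, from the table of $u_{\ell+1}$. If no $u_j$ is eligible, the second term of (4) is $-\infty$, which justifies the return in step 2. By Lemma 6, every returned table is correct.

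The root also receives a table, and hence we obtain the optimal benefit. We store a witness for every maximum that is computed. Following the witnesses from the best entry at the root, and selecting $u$ whenever an entry of $G_u$ is used, recovers an optimal set. ∎

**Theorem 2.** The algorithm is deterministic and runs in $O(nhk^{1-\delta})$ time.

*Proof.* A small leaf costs $O(h)$, and a small node with children $u',u''$ costs $O(h\,n_{u'}n_{u''})$. Together, the products $n_{u'}n_{u''}$ count each pair of nodes of a maximal small subtree at most once. All small nodes therefore cost $O(nh\sqrt k)$.

By Lemma 4, a junction $u$ costs $O(hk\,y(u)^{1-\beta})$. By Lemma 5, all junctions together cost $O(nhkt^{-\beta})$.

In a block, step 1 costs $O(ht^2)$ and step 2 costs $O(hkt^{1-\beta})$. Steps 3 and 4 are reached only if some chain node is eligible, which implies $h\ge k^{1/4}$. Step 3 spends $O(kt)$ time on each of $O(t)$ choices of $v$, and $kt^2\le hk$ by (3).

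In step 4, we pad the matrices to dimensions $(h+1)\times t^3$ and $t^3\times(k+1)$. Writing them down takes $O((h+k)t^3)=O(hk)$ time. By (3), both outer dimensions are at least $(t^3)^\alpha$. Lemma 3 therefore applies and takes $O(hk\sqrt t)$ time.

Since $\beta\le1/2$, each of the $O(n/t)$ blocks costs $O(hkt^{1-\beta})$. The total is
$$O(nh\sqrt k+nhkt^{-\beta})=O(nhk^{1-\delta}).\qquad∎$$

## V. Extensions

### A. Space budget constraints

Suppose that each eligible node has a positive integer size $s_u$, and that the selected nodes may have total size at most $K$. Nodes larger than $K$ are declared ineligible. Let $S\le nK$ be the total size of the remaining eligible nodes. We may assume $K\le S$, and we use words of $O(\log(n+S))$ bits.

**Theorem 3.** An optimal materialization under a space budget can be found deterministically in time $O((n+S)hK^{1-\delta})$, which is $O(nhK^{2-\delta})$.

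*Proof.* Before making the tree binary, give each eligible node $u$ an additional $s_u$ ineligible leaf children of cost zero. The tree now has $O(n+S)$ nodes, and $h$ grows by at most one.

Let $\kappa$ denote total size, and replace the first equation of (2) by $G_u(\kappa)=J_u^u(\kappa-s_u)$. The eligible nodes of any subtree $T_u$ have total size at most $n_u$. Hence all bounds on sequence lengths remain valid with $K$ in place of $k$, and the proofs of Section IV apply unchanged. ∎

### B. Medians in undirected trees

We now consider the model of Tamir [2]. A tree has nonnegative edge lengths, which define distances $d$. Each node $x$ has an opening cost $o(x)$ and a nondecreasing function $f_x$ that can be evaluated in constant time. The task is to choose a set $R$ of *centers*, with $1\le|R|\le k$, that minimizes
$$\sum_{v\in R}o(v)+\sum_x f_x(d(x,R)).$$
Weighted $k$-median is the case of zero opening costs and linear functions.

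A node may now be served from below. This leads to a product whose thin dimension is an outer one, which we reduce to Lemma 3 by sampling.

**Lemma 7.** If $P$ is $E\times N_1$ and $Q$ is $N_1\times N_2$, with $E\ge2$ and $N_1,N_2\ge E^\alpha$, then a Las Vegas algorithm computes $P\star Q$ and its witnesses in expected time $O(N_1N_2E^{1/6})$.

*Proof.* Make all entries finite. Sample the first inner index, and sample every other one independently with probability $1/E$. Let $M[e,j]$ be the maximum of $P[e,v]+Q[v,j]$ over the sampled $v$. Computing $M$ directly takes $O(N_1N_2)$ expected time.

Use Lemma 3 to compute $C[v,j]=\max_e\{P[e,v]-M[e,j]\}$. The index $v$ improves some entry in column $j$ of $M$ exactly when $C[v,j]+Q[v,j]>0$. Trying all $e$ for each such pair $(v,j)$ gives the exact product.

For fixed $(e,j)$, order the inner indices by decreasing value of $P[e,v]+Q[v,j]$. Every improving index precedes the first sampled one, so their expected number is at most $E$. The last step therefore takes $O(E^3N_2)=O(N_1N_2)$ expected time. ∎

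**Theorem 4.** A Las Vegas algorithm finds an optimal set of centers in expected time $O(n^2k^{1-\delta})$.

*Proof.* Root the tree and make it binary, using edges of length zero and ineligible nodes with $f_x=0$. Compute all distances in $O(n^2)$ time. Put
$$g(x,v)=-f_x(d(x,v))-[x=v]\,o(v).$$

Given a set of centers, assign each node to a nearest one. Break ties first by the number of edges and then by a fixed order of the centers. Every center is assigned to itself, and if $x$ is assigned to $v$, so is the whole path from $x$ to $v$. No other assignment is cheaper. It thus suffices to partition the tree into at most $k$ connected parts, each containing its center, so that the sum of the gains $g$ is largest.

We define $F_u^v(\kappa)$ for every eligible $v$ as the largest gain in $T_u$ with exactly $\kappa$ centers in $T_u$, under the following condition. If $v\in T_u$, then $u$ belongs to the part of $v$. If $v\notin T_u$, then the parent of $u$ belongs to that part, and $u$ may or may not join it.

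Define $J_u^v$ by (1), with $g(u,v)$ in place of $c(u)p(v)$. Connectivity of the parts gives
$$G_u=\max_{v\in T_u}F_u^v,\qquad
F_u^v(\kappa)=\begin{cases}J_u^u(\kappa-1)&v=u,\\ J_u^v(\kappa)&v\in T_u\setminus\{u\},\\ \max\{G_u(\kappa),J_u^v(\kappa)\}&v\notin T_u.\end{cases}$$
The optimum is the largest entry of $G_{\mathrm{root}}$.

Use the decomposition of Section IV-B with $h$ replaced by $n$. Small nodes and junctions are handled as before, and computing their sequences $G_u$ fits within the same bounds. At a block we treat three classes of centers in turn.

*Centers below the block.* For $v\in T_{u_{\ell+1}}$, the recurrence gives $F_{u_j}^v=U_j^v\oplus F_{u_{\ell+1}}^v$, where
$$U_j^v=\sum_{i=j}^{\ell}g(u_i,v)+F_{w_j}^v\oplus\dots\oplus F_{w_\ell}^v.$$
All the sequences $U_j^v$ take $O(nt^2)$ time. We carry out the long convolution only for $j=1$, by Lemma 4.

The contribution of these centers to $G_{u_j}(\kappa)$ is $\max_m H[(j,m),\kappa-m]$, where
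$$H[(j,m),z]=\max_{v\in T_{u_{\ell+1}}}\{U_j^v(m)+F_{u_{\ell+1}}^v(z)\}.$$
After padding, $H$ is the product of a $t^3\times n$ matrix and an $n\times(k+1)$ matrix. Lemma 7 computes it in $O(nk\sqrt t)$ expected time. Extracting the contributions takes $O(kt^3)$ time.

*Centers among the $u_j$ or in the subtrees $T_{w_j}$.* There are $O(t)$ of these. For $j=\ell,\dots,1$, we first compute $F_{u_j}^v$ for those in $T_{u_j}$. This completes $G_{u_j}$, and we then compute $F_{u_j}^v$ for the others. Direct evaluation takes $O(kt^2)$ time.

*Centers outside $T_{u_1}$.* All the $G_{u_j}$ are now known, and the recurrence for these centers has the form (2). Lemma 6 applies with the gains $g$, so we run steps 1, 2 and 4 of Algorithm 1, without the early return.

Each block costs $O(nkt^{1-\beta})$ in expectation. Lemma 5 gives the total $O(n^2k^{1-\delta})$, and the centers are recovered from witnesses. ∎

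## VI. Conclusions

An optimal materialization can be found in polynomially less time than it takes, in the worst case, to write down the standard dynamic-programming table. The same holds for $k$-median on trees. It remains open whether the saving can be made large enough to matter in practice, and whether Theorem 4 can be made deterministic for real inputs.

## Appendix: Proof of Lemma 2

The construction is due to Alman and Vassilevska Williams [3]. We verify it for our parameters. Notation in this appendix is local.

**Parameters.** Write $D=4^m$. Choose $\theta\in(0,1)$ with $(9\mathrm e/\theta)^\theta<4^\varepsilon$. Then choose an integer $\lambda>1$ such that $\rho=9/(\lambda-1)$ satisfies $\rho^\theta<1/8$. In particular, $\rho<1/2$. Put
$$L=\lambda m,\qquad d_0=\lceil\theta m\rceil,\qquad \alpha_0=4\lambda+1,\qquad M=\binom Lm9^{L-m}\le10^L.$$

**The identity.** Take variables $x_1,\dots,x_7$ and $y_1,\dots,y_7$. Call the symbols $1,2,3$ *outer* and the symbols $4,\dots,7$ *inner*. Let
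$$P=\begin{pmatrix}x_4&x_5&0\\x_6&x_7&0\\-x_4-x_6&-x_5-x_7&0\end{pmatrix},\qquad
Q=\begin{pmatrix}y_4&y_5&-y_4-y_5\\y_6&y_7&-y_6-y_7\\0&0&0\end{pmatrix}.$$
For the ten *terms* in $\mathcal T=\{0\}\cup\{1,2,3\}^2$, define the linear forms
$$\varphi_{ij}=x_i+P_{ij},\quad \psi_{ij}=y_j+Q_{ij},\quad \varphi_0=-(x_1+x_2+x_3),\quad \psi_0=y_1+y_2+y_3.$$
Every column of $P$ and every row of $Q$ sums to zero. Expanding therefore gives
$$\sum_{\tau\in\mathcal T}\varphi_\tau\psi_\tau=x_4y_4+x_5y_5+x_6y_6+x_7y_7. \tag{5}$$
Write $\varphi_\tau(\sigma)$ for the coefficient of $x_\sigma$ in $\varphi_\tau$, and $\psi_\tau(\sigma)$ for the coefficient of $y_\sigma$ in $\psi_\tau$.

**Bands and tiles.** Let $K=\lfloor\binom Lm^{1/2}\rfloor$, and fix distinct $m$-subsets $S(a,b)$ of $\{1,\dots,L\}$ for $1\le a,b\le K$. Cut the rows of $X$ and the columns of $Y$ into *bands* of size $K3^{L-m}\le\sqrt M\le N$, padding with zeros. A *tile* is a pair of a row band and a column band. It covers at least $M/4$ entries of the padded product, so there are $O(N^2/M)$ tiles.

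Within a band, label the rows by pairs $(a,i)$, or the columns by pairs $(b,j)$, where $i,j\in\{1,2,3\}^{L-m}$. Label the $D$ inner indices by strings $z\in\{4,\dots,7\}^m$. Let $\langle S,i,z\rangle$ be the string of length $L$ that carries $z$ on the positions of $S$ and $i$ on the others.

For each row band define an array $\xi$, and for each column band an array $\eta$, by
$$\xi[\langle S(a,b),i,z\rangle]=X[(a,i),z],\qquad \eta[\langle S(a,b),j,z\rangle]=Y[z,(b,j)].$$
Both arrays are zero on all other strings of $\{1,\dots,7\}^L$. For every $\tau\in\mathcal T^L$, compute
$$\hat\xi[\tau]=\sum_\sigma\xi[\sigma]\prod_{l=1}^L\varphi_{\tau_l}(\sigma_l),\qquad \hat\eta[\tau]=\sum_\sigma\eta[\sigma]\prod_{l=1}^L\psi_{\tau_l}(\sigma_l).$$
This takes $O(L\,70^L)=O(D^{4\lambda})$ time per band, and $O(ND^{4\lambda})=O(N^2/D)$ time in total.

**Patterns.** Fix a tile. A *pattern* is a string $w\in(\mathcal T\cup\{*\})^L$. Its *value* $V(w)$ is the sum of $\hat\xi[\tau]\hat\eta[\tau]$ over all $\tau$ obtained by replacing the stars of $w$ by terms. All values are integers of $O(\log N)$ bits. A pattern without stars is evaluated by one multiplication. The value of any other pattern is the sum of the values of its ten *children*, which are obtained by replacing its leftmost star.

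Consider the entry of $XY$ in row $(a,i)$ and column $(b,j)$. Let $w$ have stars on $S=S(a,b)$, and let it have the terms $(i_1,j_1),(i_2,j_2),\dots$ on the remaining positions. We claim that $V(w)$ equals this entry.

In $V(w)$, the coefficient of $\xi[\sigma]\eta[\sigma']$ is
$$\prod_{l\in S}\Big(\sum_{\tau\in\mathcal T}\varphi_\tau(\sigma_l)\psi_\tau(\sigma'_l)\Big)\cdot\prod_{l\notin S}\varphi_{w_l}(\sigma_l)\psi_{w_l}(\sigma'_l).$$
By (5), the first product is $1$ if $\sigma$ and $\sigma'$ are inner and equal on $S$, and it is $0$ otherwise. Both arrays are supported on strings with exactly $m$ inner symbols, so contributing strings are outer at every position outside $S$. For such strings, the second product is $1$ if they spell $i$ and $j$ there, and it is $0$ otherwise. Hence $V(w)=\sum_zX[(a,i),z]\,Y[z,(b,j)]$, as claimed.

**Preprocessing.** Call a pattern *stored* if at most $m-d_0$ of its symbols lie in $\{0,*\}$. The children of a stored pattern are stored. For each tile, we compute the values of all stored patterns in order of increasing number of stars, and keep them in a trie.

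For $1\le s\le m$, decreasing $s$ by one multiplies $\binom Ls9^{L-s}$ by $9s/(L-s+1)\le\rho$. The number of stored patterns is therefore
$$\sum_{s\le m-d_0}\binom Ls9^{L-s}2^s\le2^mM\sum_{d\ge d_0}\rho^d\le2M(2\rho^\theta)^m.$$
Each pattern takes $m^{O(1)}$ time. Since $2\rho^\theta<1/4$, the time is $O(M/D)$ per tile and $O(N^2/D)$ in total.

**Queries.** Start from the pattern of the requested entry, which has $m$ stars and no zeros. Expand patterns into their children until they are stored or have no stars. A visited pattern that is not stored has had fewer than $d_0$ of its stars replaced by nonzero terms. The number of such patterns is at most
$$(m+1)\sum_{d<\theta m}\binom md9^d\le(m+1)(9\mathrm e/\theta)^{\theta m}.$$
Each has at most ten children, and each visit takes $m^{O(1)}$ time. By the choice of $\theta$, the query takes $O(4^{\varepsilon m})=O(D^\varepsilon)$ time. ∎
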